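\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\Spec}{Spec}
\newcommand{\A}{\mathbb{A}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
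\newcommand{\bz}{\mathbf{z}}

\title{On realizing differential-algebraic equations\\
in minimal dimension without losing trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rational dynamical system often has more states than its inputs and outputs can reveal. Pavlov and Pogudin proved that a single-input-single-output equation of order $h$ which has a rational realization has one with $h$ states. Their reduction keeps the equation, but it can discard input-output trajectories of the original system.

We show that no trajectory has to be discarded. Over $\RR$ or an algebraically closed field of characteristic zero, consider a rational system of input-output order $h\geqslant1$ with any number of inputs and outputs. It has exactly the same germs of input-output trajectories as a rational system on a principal Zariski open subset of the $h$-dimensional affine space. Input-affine systems remain input-affine. We deduce that a single-output equation of order $h\geqslant 1$ with an observable rational realization has an $h$-dimensional realization generating all its nonsingular power series solutions. The same holds for every realizable equation of order one and, over an algebraically closed field, of order two.
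\end{abstract}

\section{Introduction}

A model in \emph{state-space form},
\begin{equation}\label{eq:sys}
  \bx'=\bff(\bx,\bu),\qquad \by=\bg(\bx,\bu),
\end{equation}
connects inputs $\bu=(u_1,\ldots,u_m)$ to outputs $\by=(y_1,\ldots,y_\ell)$ through states $\bx=(x_1,\ldots,x_n)$. An experiment records only $\bu$ and $\by$. These satisfy differential-algebraic equations, and a system~\eqref{eq:sys} that gives rise to prescribed equations is called their \emph{realization}. We consider rational $\bff$ and $\bg$ and ask how many states are needed.

For a single equation without inputs, Forsman~\cite{Forsman} identified realizability with unirationality of the associated hypersurface. Pavlov and Pogudin~\cite[Theorem~3.2]{PP} treated one input and one output. They proved that an equation of order $h$ with a rational, or input-affine rational, realization has one of the same kind on $\A^h$. Falkensteiner, Pavlov and Sendra~\cite{FPS} noted that this holds over every field of characteristic zero, studied real realizations, and obtained observable realizations in order one. Demin, Pogudin and Rackauckas~\cite{DPR} recently described the field of observable functions of an arbitrary rational system.

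These results concern generic initial states, and two realizations of one equation need not have the same trajectories. The reduction in~\cite{PP} freezes $n-h$ coordinates, so it can lose outputs of the original model, as can the passage to an observable realization (Example~\ref{ex:phase}). There is also a theory of minimal realizations for the response of one fixed initial state. In it the state space may be a manifold~\cite{Sussmann} or an arbitrary variety~\cite{NS}, or else the system is given by Nash functions and the initial state is moved first~\cite{NP}.

Our first result (Theorem~\ref{thm:main}) is that a rational system of order $h\geqslant1$ can be replaced by one rational system on $\A^h$ with \emph{exactly the same input-output trajectories}. It holds over $\RR$ and over algebraically closed fields of characteristic zero, and it preserves input-affinity. The numbers of inputs and outputs are arbitrary, and the original state space may be any smooth affine rational variety. Here trajectories are germs at the initial time, and a system comes with an inequation $Q\ne0$, where $Q$ is a common denominator, not necessarily the least one. Examples~\ref{ex:phase} and~\ref{ex:denominator} show that both conventions are needed. The proof gives no bound on the degree of the new system.

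Our second result (Theorem~\ref{thm:all}) starts from a realizable single-output equation of order $h\geqslant1$. If the observation field of a realization is purely transcendental, then one realization on $\A^h$ generates every nonsingular solution of the equation. The hypothesis is automatic for $h=1$, and for $h=2$ over an algebraically closed field.

Section~\ref{sec:prelim} fixes the definitions. The two theorems are proved in Sections~\ref{sec:theory} and~\ref{sec:all}, and the examples are collected in Section~\ref{sec:examples}.

\section{Preliminaries}\label{sec:prelim}

The ground field $k$ is either $\RR$ or algebraically closed of characteristic zero.

\subsection{Varieties and differential polynomials}

Varieties are irreducible and defined over $k$. We write $X(L)$ for the points of $X$ over a field $L\supset k$. We will use the following standard facts.
\begin{itemize}
\item Every smooth quasi-projective variety is open in a smooth projective one (Hironaka).
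\item If $L_0\subset L$ are both real closed or both algebraically closed, they satisfy the same first-order sentences with parameters in $L_0$ (model completeness). Over such a field, a smooth variety with one rational point has a Zariski dense set of them.
\item A rational function on a smooth variety that is holomorphic at a point, or lies in the completed local ring there, is regular at that point.
\end{itemize}

\begin{notation}
We put $\bu^{(\leqslant i)}:=(\bu,\bu',\ldots,\bu^{(i)})$ and $\bu^{(\infty)}:=(\bu,\bu',\ldots)$, and treat all entries as independent variables. The order of the highest derivative of $y$ in a differential polynomial $P$ is $\ord_yP$.
\end{notation}

\subsection{Direct problem: Responses of a system}

\begin{definition}[Systems]
Let $X$ be a smooth affine variety with $k(X)=k(\bx)$, where $x_1,\ldots,x_n$ are algebraically independent. The main case is $X=\A^n$. Given $\bff\in k(\bx,\bu)^n$ and $\bg\in k(\bx,\bu)^\ell$, put $\delta:=\sum_i f_i\,\partial/\partial x_i$. A \emph{system $\Sigma$ on $X$} consists of the equations~\eqref{eq:sys} and a nonzero $Q\in k[X][\bu]$ such that
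\[
  Qg_1,\ldots,Qg_\ell\in k[X][\bu]\quad\text{and}\quad Q\,\delta(k[X])\subset k[X][\bu].
\]
Its \emph{dimension} is $n$. It is \emph{input-affine} if $\bff$ and $\bg$ are polynomials of degree at most one in $\bu$ and $Q\in k[X]$.
\end{definition}

\begin{notation}[Lie derivatives]
We set
\[
  \cL:=\delta+\sum_{j,r}u_j^{(r+1)}\frac{\partial}{\partial u_j^{(r)}},\qquad \bp_i:=\cL^i(\bg).
\]
The entries of $\bp_i$ belong to $k[X][\bu^{(\leqslant i)}][1/Q]$. As $\bff$ involves no derivatives of $\bu$,
\begin{equation}\label{eq:comm}
  \bigl[\partial/\partial u_j^{(r+1)},\,\cL\bigr]=\partial/\partial u_j^{(r)}\qquad(r\geqslant0).
\end{equation}
We write $Q_\bc$ and $\delta_\bc$ for the results of substituting $\bu=\bc$.
\end{notation}

\begin{definition}[Responses and trajectories]
An \emph{initial condition over $L$} is a pair $(\xi,\bc)\in X(L)\times L^m$ with $Q(\xi,\bc)\ne0$. Its \emph{response} is the sequence of tuples of polynomials
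\[
  \bp_i(\xi,\bc,\bu',\ldots,\bu^{(i)}),\qquad i\geqslant0.
\]
Let $L=k$. For an input $\hat\bu\in k[[t]]^m$ with $\hat\bu(0)=\bc$, the output of~\eqref{eq:sys} started at $\xi$ is
\[
  \hat\by=\sum_{i\geqslant0}\bp_i\bigl(\xi,\hat\bu(0),\ldots,\hat\bu^{(i)}(0)\bigr)\frac{t^i}{i!}.
\]
The pairs $(\hat\bu,\hat\by)$ are the \emph{trajectories} of $\Sigma$. Thus the response records the whole map $\hat\bu\mapsto\hat\by$.
\end{definition}

\begin{remark}\label{rem:fo}
After clearing denominators, equality of two responses is a set of polynomial equations in the two initial conditions and the coefficients of the systems. By Hilbert's basis theorem, finitely many of them suffice. Equality of responses is therefore a first-order condition.
\end{remark}

\begin{definition}[Order and observation field]
Put
\[
  F:=k(\bu^{(\infty)},\bp_0,\bp_1,\ldots),\qquad K:=F\cap k(\bx).
\]
The \emph{order} of $\Sigma$ is $h:=\trdeg_{k(\bu^{(\infty)})}F$, so $h\leqslant n$. We call $K$ the \emph{observation field}, and say that $\Sigma$ is \emph{observable} if $K=k(\bx)$.
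\end{definition}

\subsection{Inverse problem: Exact reduction}

Let $J_\Sigma\subset k[\by^{(\infty)},\bu^{(\infty)}]$ be the kernel of the substitution $\by^{(i)}\mapsto\bp_i$. For one output, $J_\Sigma$ contains an irreducible polynomial $P$ of least order in $y$. It is unique up to a scalar, and $\ord_yP=h$. As in~\cite{PP}, a system $\Sigma$ on an affine space is then called a \emph{realization} of $P$.

\begin{definition}[Equivalence]
Two systems are \emph{equivalent} if their initial conditions over $k$ have the same set of responses.
\end{definition}

Equivalent systems have the same trajectories. Since $X(k)$ is Zariski dense, $J_\Sigma$ consists of the differential polynomials vanishing on all trajectories. Hence equivalent systems have the same ideal $J_\Sigma$ and the same order, and no system equivalent to $\Sigma$ has dimension below $h$. The problem is to attain this bound on an affine space.

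\section{Theory}\label{sec:theory}

This section is devoted to the main result.

\begin{theorem}\label{thm:main}
Let $k$ be $\RR$ or an algebraically closed field of characteristic zero. Every system $\Sigma$ of order $h\geqslant1$ on a smooth affine $k$-rational variety, in particular on $\A^n$, is equivalent to a system on $\A^h$. If $\Sigma$ is input-affine, the new system can be chosen input-affine.
\end{theorem}

For $X=\A^n$ and $m=\ell=1$, retaining only the equality of the ideals $J_\Sigma$ gives \cite[Theorem~3.2]{PP}. In the excluded case $h=0$, the output is a rational function of $\bu$ alone.

The states that cannot be told apart form a foliation of codimension $h$. Near a nonsingular point of it, the system descends to any transversal, as in~\cite{HK}. We first move every initial state away from the singularities by a blow-up. We then reach all responses with finitely many algebraic transversals. These need not be rational, and the last step replaces them all by one rational map from $\A^h$.

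\subsection{The observation field}

Part (a) of the next lemma is due to Demin, Pogudin and Rackauckas~\cite[Proposition~4.7]{DPR}. We include a short proof.

\begin{lemma}\label{lem:K}
Let $\bc\in k^m$ satisfy $Q_\bc\ne0$.
\begin{enumerate}
\item[(a)] $F=K(\bu^{(\infty)})$. In particular, $\trdeg_kK=h$.
\item[(b)] $\bg\in K(\bu)^\ell$, $\delta(K)\subset K(\bu)$, and $\delta_\bc(K)\subset K$.
\item[(c)] The Taylor coefficients of the $\bp_i$ at $\bu=\bc$, $\bu'=\bu''=\cdots=0$ lie in $K\cap k[X][1/Q_\bc]$ and generate $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two facts about fields $E_0\subset E$ and a finite tuple of variables $\bs$. First, a fraction in $E_0(\bs)$ in lowest terms remains so over $E$. Second, an element of $E(\bs)$ that is regular at $0$ and has Taylor coefficients in $E_0$ lies in $E_0(\bs)$. Indeed, the coefficients of its numerator and denominator solve a homogeneous linear system over $E_0$.

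The field $F$ is finitely generated over $k(\bu^{(\infty)})$, so it is stable under $\partial/\partial u_j^{(r)}$ for large $r$. It is also stable under $\cL$, so by~\eqref{eq:comm} it is stable under all $\partial/\partial u_j^{(r)}$. Let $p(\bx,\bu^{(\leqslant r)})\in F$. By the second fact, $p(\bx,\bu^{(\leqslant r)}+\bs)\in F(\bs)$. Shifting $\bs$ and using the first fact, we get
\[
  p(\bx,\bs)\in F(\bs)\cap k(\bx)(\bs)=K(\bs).
\]
This proves (a).

The entries of $\bg$ and the elements of $\delta(K)=\cL(K)$ lie in $F\cap k(\bx,\bu)=K(\bu)$. By the first fact, their reduced denominators over $K$, and those of the $\bp_i$, do not vanish at $\bu=\bc$, $\bu'=\cdots=0$. This gives (b) and the first claim of (c). If $K_0$ is generated by the Taylor coefficients, the second fact gives $F=K_0(\bu^{(\infty)})$, so $K_0=K$.
\end{proof}

\subsection{Charts with a nonsingular foliation}

Fix a transcendence basis $\ba=(a_1,\ldots,a_h)$ of $K$ and put $\omega:=da_1\wedge\cdots\wedge da_h$.

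\begin{definition}[Charts]
A \emph{chart} is a smooth affine variety $V$ with $k[X]\subset k[V]\subset k(\bx)$ such that
\begin{enumerate}
\item[(i)] $Q\,\delta(k[V])\subset k[V][\bu]$;
\item[(ii)] $Q_\bc$ is invertible on $V$ for some $\bc\in k^m$;
\item[(iii)] for some $\rho\in k(\bx)$, the form $\omega_V:=\rho\,\omega$ is regular and nowhere zero on $V$.
\end{enumerate}
\end{definition}

By (i), $\Sigma$ is also a system on $V$, and an initial condition on $V$ has the same response as its image on $X$. The form $\omega_V$ is decomposable at each point, because this is a closed condition. Its kernel is therefore a subbundle $\cF\subset TV$ of rank $n-h$. It is involutive and annihilates $K$, as can be checked at the generic point.

\begin{lemma}\label{lem:chart}
Let $(\xi,\bc_0)$ be an initial condition over a field $L\supset k$. There are a chart $V$ and a point $v\in V(L)$ lying over $\xi$.
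\end{lemma}

\begin{proof}
Let $(R,\mathfrak m)$ be the localization of $k[X]$ at the ideal of functions vanishing at $\xi$. The $\bc\in k^m$ with $Q(\xi,\bc)\ne0$ are Zariski dense. For these $\bc$, the $\delta_\bc$ form a set $\mathcal D$ of derivations of $R$. They act on differential forms by Lie derivatives. Below, \emph{stable} means stable under $\mathcal D$. We will use the following observation.
\begin{quote}
$(*)$ If $\mathcal D$ acts on a ring and, by the Leibniz rule, on a free module over it, then the coordinates of the elements of a stable submodule generate a stable ideal.
\end{quote}
It follows from $D(\sum r_ie_i)=\sum D(r_i)e_i+\sum r_iD(e_i)$.

\textbf{The center.}
Let $\mathfrak q$ be the sum of all proper stable ideals of $R$. In a Noetherian $\mathbb Q$-algebra, minimal primes over a stable ideal are stable~\cite{Seidenberg}. Hence $\mathfrak q$ is prime. Let $e$ be its height, and suppose first that $e\geqslant1$.

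The forms $d\tau_1\wedge\cdots\wedge d\tau_e$ with $\tau_i\in\mathfrak q$ generate a stable submodule of the free module $\Omega^e_R$. By generic smoothness of $\Spec R/\mathfrak q$, not all their coordinates lie in $\mathfrak q$. By $(*)$ and the maximality of $\mathfrak q$, one of these forms has a unit coordinate. The corresponding map $(\tau_1,\ldots,\tau_e)$ to $\A^e$ is smooth on an affine neighborhood $X_0$ of $\xi$. So $\tau_1,\ldots,\tau_e$ generate a prime of height $e$ in $R$, which must be $\mathfrak q$.

\textbf{The blow-up.}
Put $T_i:=\tau_i/\tau_1$ and
\[
  X_1:=\Spec k[X_0][T_2,\ldots,T_e],\qquad R_1:=R[T_2,\ldots,T_e].
\]
By base change, $(\tau_1,T_2,\ldots,T_e)\colon X_1\to\A^e$ is smooth, and $R_1/\tau_1R_1$ is the polynomial ring $(R/\mathfrak q)[T_2,\ldots,T_e]$. For $D\in\mathcal D$ we have $D\tau_i\in\mathfrak q\subset\tau_1R_1$, so $R_1$ and $\tau_1R_1$ are stable. Let $S$ be the localization of $R_1$ at the prime $\mathfrak mR_1$.

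Every proper stable ideal $I\subset S$ lies in $\tau_1S$. Indeed, the image of $I\cap R_1$ in $(R/\mathfrak q)[T_2,\ldots,T_e]$ consists of polynomials with coefficients in $\mathfrak m/\mathfrak q$. By $(*)$ these coefficients generate a proper stable ideal of $R/\mathfrak q$, which must be zero. If $e=0$, the same conclusion holds with $X_1:=X$, $S:=R$ and $\tau_1:=0$.

\textbf{The foliation.}
The ring $S$ is regular local, hence factorial. Choose $\rho$ so that $\omega_0:=\rho\,\omega$ has coprime coordinates in $\Omega^h_S$. By Lemma~\ref{lem:K}(b), each $D\in\mathcal D$ sends $\omega$, and hence $\omega_0$, to a rational multiple of itself. For $\omega_0$ the multiplier lies in $S$ by coprimality. By $(*)$ the coordinates of $\omega_0$ generate a stable ideal. It is not contained in $\tau_1S$, so it equals $S$.

The coefficients of $Q\delta$ with respect to $\bu$ are, by interpolation, $k$-linear combinations of derivations $Q_\bc\delta_\bc$ with $\delta_\bc\in\mathcal D$. So they preserve $S$. These $Q_\bc$ are units of $S$. Thus a small affine neighborhood $V\subset X_1$ of the point with local ring $S$ is a chart. It meets the fiber of $X_1$ over $\xi$, an affine space over $L$, in a nonempty open set. This set has an $L$-point.
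\end{proof}

\subsection{Finitely many transversals}

Until the last step of the proof of Theorem~\ref{thm:main}, we assume that $k=\RR$ or $k=\CC$.

\begin{notation}
For each chart $V$, fix a nonzero $b\in k[\bx]$ such that $k[\bx][1/b]$ contains $k[V]$, $\ba$ and $\rho^{\pm1}$, and such that the resulting morphism $\{b\ne0\}\to V$ is an open immersion. Its image is denoted by $V^\circ$.
\end{notation}

\begin{definition}[Transversals]
A \emph{transversal} in a chart $V$ is a smooth locally closed subvariety $Y\subset V$ of dimension $h$ that meets $V^\circ$ and on which $\omega_V$ restricts to a nowhere zero form.
\end{definition}

\begin{proposition}\label{prop:finite}
There are finitely many charts $V_j$ and transversals $Y_j\subset V_j$ such that every initial condition $(\xi,\bc)$ over $k$ has the same response as an initial condition $(w,\bc)$ with $w\in Y_j(k)$ for some $j$.
\end{proposition}

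\begin{proof}
For a fixed pair $Y\subset V$, the existence of $w$ is a first-order condition on $(\xi,\bc)$ by Remark~\ref{rem:fo}. By the compactness theorem of first-order logic, it suffices to treat one initial condition $(\xi,\bc)$ over an arbitrary elementary extension $L$ of $k$. We must find $Y\subset V$ defined over $k$ and $w\in Y(L)$.

Take $V$ and $v$ from Lemma~\ref{lem:chart}, and put $A:=K\cap k[V]$. By (ii) and Lemma~\ref{lem:K}(c), $K$ is the fraction field of $A$, and the values of $A$ at a point $w$ determine the rational functions $\bp_i(w,\cdot)$. Let $L_0$ be the relative algebraic closure in $L$ of $k(a(v):a\in A)$. Consider the closed subscheme
\[
  C:=\Spec\bigl(k[V]\otimes_AL_0\bigr)\subset V_{L_0}
\]
given by the equations $a=a(v)$, $a\in A$. For every $w\in C(L)$ with $Q(w,\bc)\neq0$, the pair $(w,\bc)$ has the required response.

\textbf{Choice of $w$.}
The set $C(L_0)$ is Zariski dense in $C(L)$. To see this, write a function vanishing on $C(L_0)$ as $\sum\alpha_i\gamma_i$, with $\gamma_i\in L_0[V]$ and with $\alpha_i\in L$ linearly independent over $L_0$. Each $\gamma_i$ vanishes on $C(L_0)$, and hence on $C(L)$ by model completeness. As $Q(v,\bc)\ne0$, we can choose $w\in C(L_0)$ with $Q(w,\bc)\ne0$.

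Fix a nonzero $\sigma\in k[V]$ vanishing on $V\setminus V^\circ$. If $\trdeg_kL_0=h$, we can also achieve $\sigma(w)\ne0$. In this case $A\to L_0$ is injective and extends to $K$. The finitely generated $K$-algebra $k[V]\otimes_AK$ is a localization of $k[V]$, so it is a regular domain. Hence $C_L$ is smooth, and $\sigma$ is not a zero divisor on it by flatness. The $L$-points are dense in the component of $C_L$ through $v$. Thus $\sigma Q_\bc$ is nonzero somewhere on $C(L)$, and therefore somewhere on $C(L_0)$.

\textbf{Choice of $Y$.}
Let $(O,\mathfrak n)$ be the localization of $k[V]$ at the ideal of $w$. Its residue field $k(w)\subset L_0$ is algebraic over the field generated by the image of $A$. A vector of $\cF$ at this point that kills $\mathfrak n$ is a derivation of $k(w)$ killing the image of $A$, so it is zero. Hence there are $\lambda_1,\ldots,\lambda_{n-h}\in\mathfrak n$ whose differentials are independent on $\cF$. Near $w$ they define a smooth $h$-dimensional variety $Y$ on which $\omega_V$ has no zeros. It remains to ensure that $Y$ meets $V^\circ$.

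If $\trdeg_kL_0=h$, then $w\in V^\circ$. Otherwise $\dim O>n-h$, so there is $\mu$ such that $\lambda_1,\ldots,\lambda_{n-h},\mu$ is part of a regular system of parameters of $O$. The elements $\lambda_1-\mu^i$, $i\geqslant2$, generate distinct prime ideals, so one of them does not divide $\sigma$. Replace $\lambda_1$ by it, pass to the quotient ring, and repeat with $\lambda_2$, and so on. The differentials at $w$ do not change, and in the end $\sigma\notin(\lambda_1,\ldots,\lambda_{n-h})$.
\end{proof}

\subsection{One rational transversal}

The bundle $\cF$ defines an analytic foliation of the manifold $V(k)$. Its leaves are connected analytic manifolds over $k$.

\begin{definition}[Cutting a leaf]
Let $\bz=(z_1,\ldots,z_h)$, and let $\psi\in k(\bz)^n$ satisfy $b(\psi)\ne0$. Then $\psi$ defines a rational map $\psi_V\colon\A^h\dashrightarrow V$. Let $W_V\subset\A^h$ be the open set where $\psi_V$ is regular and $\psi_V^*\omega_V\neq0$. We say that $\psi$ \emph{cuts} a leaf of $V(k)$ if the leaf contains $\psi_V(z)$ for some $z\in W_V(k)$.
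\end{definition}

\begin{proposition}\label{prop:one}
Given finitely many transversals $Y_j\subset V_j$, there is one $\psi\in k(\bz)^n$ that cuts, for each $j$, every leaf of $V_j(k)$ meeting $Y_j(k)$.
\end{proposition}

The proof takes three lemmas. The first is a local form of the presentation lemma of Ojanguren and Gabber, see~\cite{CHK}. Banecki~\cite{Banecki} uses the same device to replace a map by a congruent rational map on affine space.

\begin{lemma}\label{lem:present}
Let $O$ be the local ring of a $k$-point on a smooth variety of dimension $h$, and let $\sigma\in O$ be a nonzero nonunit. There are a regular system of parameters $\bz$ of $O$ and $q\in k[\bz]$ such that $qO=\sigma O$ and
\[
  O=O_0+q^MO\quad\text{for all }M\geqslant1,\qquad\text{where }O_0:=k[\bz]_{(\bz)}.
\]
\end{lemma}

\begin{proof}
Embed an affine neighborhood $Z$ on which $\sigma$ is regular into an affine space, with the point at the origin. Put $E:=k[Z]/(\sigma)$. General linear forms $z_1,\ldots,z_h$ are a regular system of parameters of $O$, and $E$ is finite over $k[z_1,\ldots,z_{h-1}]$ by Noether normalization. Moreover, $z_h$ vanishes at no point of the finite set $\{\sigma=z_1=\cdots=z_{h-1}=0\}$ other than the origin.

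Thus $E/(\bz)E=k$. The finite $O_0$-algebra $E\otimes_{k[\bz]}O_0$ is therefore local and equals $O/\sigma O$. By Nakayama's lemma it is a quotient $O_0/I$. The rings $O_0$ and $O$ have the same completion, so $IO=\sigma O$. As $O$ is local, one of the polynomial generators $q$ of $I$ generates $\sigma O$. Now iterate $O=O_0+qO$.
\end{proof}

Polydiscs below are centered at $0\in\CC^h$, and $\|\cdot\|$ is the supremum norm on $B$. The next lemma is in the spirit of Tougeron's implicit function theorem~\cite{Tougeron}. We prove it by Moser's path method~\cite{Moser}.

\begin{lemma}\label{lem:local}
Let $Y\subset V$ be a transversal, let $\overline Y\supset Y$ be a smooth projective completion, and let $\zeta\in\overline Y(k)$. There are a Euclidean neighborhood $U$ of $\zeta$ in $\overline Y(k)$, a tuple $\psi_0\in k(\bz)^n$, a nonzero $q_0\in k[\bz]$, a polydisc $B$ and $\epsilon>0$ with the following property. If $\psi\in k(\bz)^n$ and $(\psi-\psi_0)/q_0$ is holomorphic on $B$ of norm less than $\epsilon$, then $\psi$ cuts every leaf meeting $U\cap Y(k)$.
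\end{lemma}

\begin{proof}
Let $O$ be the local ring of $\overline Y$ at $\zeta$. Apply Lemma~\ref{lem:present} to a nonzero nonunit that vanishes on $\overline Y\setminus(Y\cap V^\circ)$, obtaining $\bz$ and $q$. Let $\phi\in k(Y)^n$ be the restriction of $\bx$ to $Y$, and let $\Delta:=\det(\partial\ba(\phi)/\partial\bz)$. The entries of $\phi$ and the functions $1/b(\phi)$ and $1/\Delta$ lie in $O[1/q]$. Use $\bz$ as analytic coordinates at $\zeta$. Fix a polydisc $B_0$ near whose closure these functions become holomorphic after multiplication by a power of $q$.

\textbf{Perturbing $\phi$.}
For an integer $M$, a polydisc $B\subset B_0$ and a bounded holomorphic map $\eta\colon B\to\CC^n$, put
\[
  \phi_s:=\phi+s\,q^M\eta,\qquad J_s:=\partial\ba(\phi_s)/\partial\bz .
\]
For each $\gamma\in k[\bx][1/b]$ there is $M_0$, independent of $M$, $B$ and $\eta$, such that
\begin{equation}\label{eq:small}
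  \gamma(\phi_s)-\gamma(\phi)=q^{M-M_0}\,\theta
\end{equation}
for $M\geqslant M_0$ and small $\|\eta\|$. Here $\theta$ is holomorphic on $B\times\{|s|<2\}$ and tends uniformly to zero with $\|\eta\|$. For a polynomial $\gamma$, this is Taylor's formula. It follows that $b(\phi_s)/b(\phi)-1$ has the same form, and inverting gives~\eqref{eq:small} for $\gamma=1/b$. The property is preserved under products.

By Cauchy's inequalities, the first derivatives of~\eqref{eq:small} have the same form on $\frac12B\times[0,1]$, with $M_0+1$ in place of $M_0$. After increasing $M_0$, so does $\det J_s/\Delta-1$. Let $\gamma$ run through a finite set of generators of $k[V]$. We can now fix $M$, independently of $B$, so that each of
\begin{gather*}
  \gamma(\phi_s)-\gamma(\phi),\qquad
  \frac{b(\phi_s)}{b(\phi)}-1,\qquad
  \frac{\rho(\phi_s)\det J_s}{\rho(\phi)\,\Delta}-1,\\
  \chi_s:=-J_s^{-1}\,\frac{\partial\ba(\phi_s)}{\partial s}
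\end{gather*}
is $q$ times a holomorphic function on $\frac12B\times[0,1]$ that tends uniformly to zero with $\|\eta\|$.

Consequently, for each $B$ there is $\epsilon>0$ such that the following hold whenever $\|\eta\|<2\epsilon$ and $s\in[0,1]$.
\begin{enumerate}
\item[(1)] $\phi_s$ defines a holomorphic map $Y(\CC)\cap\frac12B\to V(\CC)$. It agrees with the inclusion where $q=0$, and takes values in $V^\circ$ where $q\ne0$.
\item[(2)] The pullback of $\omega_V$ under this map is $\omega_V|_Y$ times a function without zeros.
\item[(3)] For each $w\in\frac14B$, the solution of $dz/ds=\chi_s(z)$, $z(0)=w$, exists on $[0,1]$ and stays in $\frac12B$.
\end{enumerate}
Put $U:=\overline Y(k)\cap\frac14B$. Suppose that $\|\eta\|<2\epsilon$ and that $\phi_1=\psi$ belongs to $k(\bz)^n$. We claim that $\psi$ cuts the leaf through each $w\in U\cap Y(k)$.

By (1) and (2), all points of $Y(k)\cap\frac12B$ belong to $W_V(k)$. If $q(w)=0$, then $\psi_V(w)=w$. If $q(w)\ne0$, the path $z(s)$ avoids $\{q=0\}$, since $\chi_s$ vanishes there. By our choice of $q$, we may assume that $B_0\cap\{q\neq0\}\subset Y(\CC)$. So $\phi_s(z(s))$ is a path in $V^\circ$ from $w$ to $\psi_V(z(1))$. By the definition of $\chi_s$, the map $\ba$ is constant along this path, so the path lies in one leaf. If $k=\RR$, then $\eta$ and $\chi_s$ are real at real points, and the path is real. This proves the claim.

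\textbf{Choice of $\psi_0$.}
Since $\phi\in O[1/q]^n$, Lemma~\ref{lem:present} gives $\phi=\psi_*+q^M\eta_0$ with $\psi_*\in k(\bz)^n$ and $\eta_0\in O^n$. Choose $B$ so that $\eta_0$ is holomorphic near its closure, and take the corresponding $\epsilon$. Let $\eta_1\in k[\bz]^n$ be a Taylor polynomial of $\eta_0$ with $\|\eta_1-\eta_0\|<\epsilon$. Put
\[
  \psi_0:=\psi_*+q^M\eta_1,\qquad q_0:=q^M.
\]
Every $\psi$ as in the statement equals $\phi+q^M\eta$ with $\|\eta\|<2\epsilon$, so the claim applies.
\end{proof}

The local maps are joined by a variant of Shepard's interpolation formula~\cite{Shepard}.

\begin{lemma}\label{lem:glue}
Let $\psi_1,\ldots,\psi_r\in k(\bz)^n$, let $q_1,\ldots,q_r\in k[\bz]$ be nonzero, let $B$ be a polydisc, and let $\epsilon>0$. There are $\psi\in k(\bz)^n$ and $\be_1,\ldots,\be_r\in k^h$ such that each $(\psi(\bz+\be_j)-\psi_j(\bz))/q_j(\bz)$ is holomorphic on $B$ of norm less than $\epsilon$.
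\end{lemma}

\begin{proof}
Choose a nonconstant $G\in k[\bz]$, divisible by all $q_j$, such that all $G\psi_j$ are polynomial. Let $\nu$ bound their degrees, and put $N:=\nu+2$. Choose $\be\in k^h$ at which the leading form of $G$ is nonzero. For a large real $T$, put $\be_j:=jT\be$ and
\[
  \psi(\bz):=\frac{\sum_iG(\bz-\be_i)^{-N}\,\psi_i(\bz-\be_i)}{\sum_iG(\bz-\be_i)^{-N}} .
\]
Fix $j$ and write $\bz_i:=\bz+\be_j-\be_i$. Then
\[
  \frac{\psi(\bz+\be_j)-\psi_j(\bz)}{G(\bz)}
  =\frac{\sum_{i\ne j}G(\bz_i)^{-N}G(\bz)^{N-1}\bigl(\psi_i(\bz_i)-\psi_j(\bz)\bigr)}
        {1+\sum_{i\ne j}G(\bz_i)^{-N}G(\bz)^{N}} .
\]
For $i\ne j$ and $T\to\infty$, we have $1/G(\bz_i)=O(1/T)$ and $\psi_i(\bz_i)=O(T^\nu)$, uniformly on $B$. The tuple $G^{N-1}\psi_j$ is polynomial. So the numerator on the right is holomorphic on $B$ and tends to $0$, while the denominator tends to $1$. In particular, $\psi$ is well defined for large $T$. It remains to multiply by the polynomial $G/q_j$.
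\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
The spaces $\overline Y_j(k)$ are compact, so they are covered by finitely many neighborhoods from Lemma~\ref{lem:local}. Apply Lemma~\ref{lem:glue} to the corresponding pairs $(\psi_0,q_0)$, with the least of the numbers $\epsilon$ and a polydisc containing all the polydiscs. For each neighborhood, a translate of $\psi$ satisfies the hypothesis of Lemma~\ref{lem:local}. Translating $\bz$ does not change which leaves are cut.
\end{proof}

\subsection{Existence of an equivalent system of minimal dimension}

Suppose that $\psi$ cuts at least one leaf in a chart $V$. In analogy with the linear system of~\cite[Lemma~3.1]{PP}, define
\begin{equation}\label{eq:reduced}
  \bz'=\widetilde\bff:=\Bigl(\frac{\partial\ba(\psi)}{\partial\bz}\Bigr)^{-1}(\delta\ba)(\psi,\bu),
  \qquad \by=\widetilde\bg:=\bg(\psi,\bu).
\end{equation}
The substitutions make sense because $b(\psi)\ne0$ and, by (ii), $Q(\psi,\bu)\ne0$. The matrix is invertible because $W_V\neq\varnothing$. These equations depend only on $\psi$ and not on $V$. They are affine in $\bu$ if $\Sigma$ is input-affine.

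\begin{lemma}\label{lem:descend}
Let $\Omega_V$ be the set of $(z,\bc)\in W_V(k)\times k^m$ such that the leaf $\Lambda$ through $\psi_V(z)$ contains a point $v$ with $Q(v,\bc)\ne0$. Then $\Omega_V$ is Zariski open in $k^{h+m}$. For all such $z$, $\bc$ and $v$, the functions $\widetilde\bff,\widetilde\bg$ are regular at $(z,\bc)$, and the response of~\eqref{eq:reduced} at $(z,\bc)$ equals the response of $\Sigma$ at $(v,\bc)$.
\end{lemma}

\begin{proof}
By analyticity, $Q_\bc$ vanishes on $\Lambda$ if and only if it vanishes at $\psi_V(z)$ together with all its iterated derivatives along regular sections of $\cF$. This is a Zariski closed condition on $(z,\bc)\in W_V(k)\times k^m$.

By Lemma~\ref{lem:K}(c), each coefficient of the response at $(v,\bc)$ is the value at $v$ of an element $\gamma/Q_\bc^i\in K$ with $\gamma\in k[X]$. This element is equal to a constant $\alpha$ near $v$ in $\Lambda$. Hence $\gamma-\alpha Q_\bc^i$ vanishes on all of $\Lambda$, and the response does not depend on $v$. As $\{Q_\bc\ne0\}$ is dense in $\Lambda$, we may take $v$ arbitrarily close to $\psi_V(z)$ in $\Lambda$.

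By the Frobenius theorem and transversality, $V(\CC)$ has holomorphic coordinates $(\bz,\bs)$ near $\psi_V(z)$ in which $\cF$ is given by $d\bz=0$ and $\psi_V$ is the map $\bz\mapsto(\bz,0)$. Elements of $K$ are meromorphic functions of $\bz$ alone. By Lemma~\ref{lem:K}(b) and the identity $\delta\ba=(\partial\ba/\partial\bz)\,\delta\bz$, we obtain
\[
  \delta\bz=\widetilde\bff(\bz,\bu),\qquad \bg=\widetilde\bg(\bz,\bu).
\]
The left-hand sides are holomorphic at $(v,\bc)$, and the $\bz$-coordinate of $v$ is $z$. So $\widetilde\bff$ and $\widetilde\bg$ are regular at $(z,\bc)$. By induction on $i$, the same identities show that $\bp_i$ equals the $i$-th Lie derivative of $\widetilde\bg$ along~\eqref{eq:reduced}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=\RR$ or $\CC$. Take $Y_j\subset V_j$ from Proposition~\ref{prop:finite}, omitting those with $Y_j(k)=\varnothing$, and take $\psi$ from Proposition~\ref{prop:one}. Consider~\eqref{eq:reduced} on the Zariski open set $\Omega:=\bigcup_j\Omega_{V_j}$.

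By Lemma~\ref{lem:descend}, every response from $\Omega$ is a response of $\Sigma$. Conversely, every response of $\Sigma$ is attained at an initial condition $(w,\bc)$ with $w\in Y_j(k)$. The map $\psi$ cuts the leaf of $w$ at some point $z$. Then $(z,\bc)\in\Omega$, and it has the same response.

It remains to describe the domain by a single inequation. Let $Q_1,\ldots,Q_r\in k[\bz,\bu]$ define the complement of $\Omega$. Let $Q_0$ be the least common denominator of $\widetilde\bff$ and $\widetilde\bg$; it has no zeros on $\Omega$. If $\Sigma$ is input-affine, then $\Omega_{V_j}=W_{V_j}(k)\times k^m$ by (ii), and we take $Q_0,\ldots,Q_r$ in $k[\bz]$.

\textbf{The real field.}
Take the equations~\eqref{eq:reduced} with $\widetilde Q:=Q_0\,(Q_1^2+\cdots+Q_r^2)$.

\textbf{The complex field.}
The polynomial $\pi(s):=s^{r+2}-(r+2)s$ has simple critical points with distinct critical values. So $\pi-\alpha$ has at least $r$ simple roots for each $\alpha\in\CC$. Substitute $z_1=\pi(s)$ in~\eqref{eq:reduced}, and replace the first equation by $s'=\widetilde f_1/(d\pi/ds)$. This gives equations in the states $s,z_2,\ldots,z_h$. Put
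\[
  \widetilde Q:=\frac{d\pi}{ds}\;Q_0\,(Q_1+sQ_2+\cdots+s^{r-1}Q_r).
\]
A point with $\widetilde Q\ne0$ maps to a point of $\Omega$ with the same response. Over each point of $\Omega$, the last factor is a nonzero polynomial in $s$ of degree less than $r$. Hence it is nonzero at one of the simple roots of $\pi-z_1$, and every point of $\Omega$ is reached.

\textbf{Other algebraically closed fields.}
The data of $\Sigma$ are defined over an algebraically closed subfield $k_0\subset k$ of finite transcendence degree. Embed $k_0$ in $\CC$. The order does not depend on the ground field, since it is the rank of the Jacobian of the $\bp_i$ with respect to $\bx$. Over $\CC$ we obtain an equivalent system on $\A^h$. Let $\nu$ bound the degrees of its polynomials $\widetilde Q$, $\widetilde Q\widetilde\bff$ and $\widetilde Q\widetilde\bg$. By Remark~\ref{rem:fo}, the existence of an equivalent system on $\A^h$ with this degree bound, input-affine if $\Sigma$ is, is a first-order sentence over $k_0$. By model completeness it holds in $k_0$, and hence in $k$.
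\end{proof}

\section{Realizing all nonsingular solutions}\label{sec:all}

In this section there is one output $y$ and any number of inputs. Let $P\in k[y^{(\infty)},\bu^{(\infty)}]$ be irreducible with $\ord_yP=h\geqslant1$, and let $H:=\partial P/\partial y^{(h)}$. A solution $(\hat\bu,\hat y)$ of $P=0$ in $k[[t]]$ is \emph{nonsingular} if $H(\hat y,\hat\bu)$ is nonzero at $t=0$.

\begin{theorem}\label{thm:all}
Suppose that $P$ has a realization (resp., an input-affine realization) whose observation field is purely transcendental over $k$. Then $P$ has a realization (resp., an input-affine realization) on $\A^h$ whose trajectories include all nonsingular solutions of $P=0$.

The condition on the observation field holds in each of the following cases:
\begin{itemize}
\item the given realization is observable;
\item $h=1$;
\item $h=2$ and $k$ is algebraically closed.
\end{itemize}
\end{theorem}

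\begin{proof}
By Lemma~\ref{lem:K}(a), $K$ is a subfield of $k(\bx)$ of transcendence degree $h$. So the three cases follow from the definition and from the theorems of L\"uroth and Castelnuovo. By Lemma~\ref{lem:K}(b), we may take independent generators of $K$ as the states. This preserves the $p_i$ and input-affinity, so we assume that $K=k(\bx)$.

\textbf{A new state space.}
Evaluate $H$ at $y^{(i)}=p_i$, and consider the ring
\[
  R:=k[\bu^{(\infty)},p_0,\ldots,p_h,1/H].
\]
Differentiating $P=0$ gives $p_{h+1}\in R$. So $R$ is stable under $\cL$, and its fraction field is $F=k(\bx,\bu^{(\infty)})$. Let $N\geqslant h$ bound the order of $P$ in $\bu$. Then $R$ is stable under $\partial/\partial u_j^{(r)}$ for $r>N$. By~\eqref{eq:comm} this holds for all $r$, so $R$ is also stable under $\delta$.

Now $R$ is a polynomial ring in the $\bu^{(r)}$, $r>N$, over
\[
  R_N:=k[\bu^{(\leqslant N)},p_0,\ldots,p_h,1/H]=R\cap k(\bx,\bu^{(\leqslant N)}).
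\]
Thus $R_N$ has fraction field $k(\bx,\bu^{(\leqslant N)})$ and is stable under $\delta$ and the $\partial/\partial u_j$. Rename $\bu^{(r)}$ as $\bw_r$ in $R_N$, and put $X:=\Spec R_N$. This variety is rational. It is also smooth, being isomorphic to $\{P=0,\ H\ne0\}$.

\textbf{A system on $X$.}
Consider the equations
\begin{equation}\label{eq:plus}
  \bx'=\bff(\bx,\bu),\qquad \bw_0'=\cdots=\bw_N'=0,\qquad y=g(\bx,\bu),
\end{equation}
and expand them in powers of $\bu-\bw_0$. Up to factorials, the coefficients of $g$ are derivatives of $g(\bx,\bw_0)$ with respect to $\bw_0$. Those of $\delta$ are iterated commutators of $\delta|_{\bu=\bw_0}$ with the same partial derivatives. So $g$ and all $\delta(\gamma)$, $\gamma\in k[X]$, lie in $k[X][[\bu-\bw_0]]$.

These rational functions are therefore regular at every point of $\{\bu=\bw_0\}\subset X\times\A^m$. Let $\gamma$ run through a finite set of generators of $k[X]$. The ideal of common denominators of $g$ and the $\delta(\gamma)$ has no zeros on $\{\bu=\bw_0\}$, so it contains an element $Q\equiv1\pmod{\bu-\bw_0}$. In the input-affine case the expansions are finite, and we take $Q=1$. This makes~\eqref{eq:plus} a system on $X$ with the original ideal $J_\Sigma$.

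\textbf{Its trajectories.}
A nonsingular solution $(\hat\bu,\hat y)$ determines a point
\[
  \xi:=\bigl(\hat y^{(\leqslant h)}(0),\hat\bu^{(\leqslant N)}(0)\bigr)\in X(k),
\]
and $Q(\xi,\hat\bu(0))=1$. For $i\leqslant h$, substituting $\bu^{(r)}=\bw_r$ in $p_i$ gives the coordinate $y^{(i)}$ on $X$. So the output of~\eqref{eq:plus} from $\xi$ with input $\hat\bu$ agrees with $\hat y$ up to order $h$. Both solve $P=0$ with $H\ne0$ at $t=0$, and this determines all higher derivatives. Hence they coincide. It remains to apply Theorem~\ref{thm:main} to~\eqref{eq:plus}.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[Phase of a rotating vector]\label{ex:phase}
Over $\RR$, consider
\[
  x_1'=-ux_2,\qquad x_2'=ux_1,\qquad y=\frac{x_1^2-x_2^2}{x_1^2+x_2^2},\qquad Q=x_1^2+x_2^2.
\]
In terms of the polar angle $\theta$, we have $\theta'=u$ and $y=\cos2\theta$. The input-output equation is $(y')^2=4u^2(1-y^2)$, so $h=1$.

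Freezing $x_2$ at a nonzero value loses all trajectories with $y(0)=1$, and freezing $x_1$ loses those with $y(0)=-1$. An observable realization on $\A^1$ also loses trajectories. It parametrizes the circle with coordinates $(y,y'/2u)$ birationally, and so omits the point corresponding to $\infty$. On the other hand, $\psi=(z^2-1,2z)$ gives
\[
  z'=-\frac{u\,(1+z^2)}{2},\qquad y=\frac{z^4-6z^2+1}{(1+z^2)^2}.
\]
Here $\theta=2\operatorname{arccot}z$ takes every value modulo $\pi$, so this system is equivalent to the original one.

For $u=1$, the original system has the output $\cos2t$ for all real $t$. No real rational system on $\A^1$ has this property, since its state would be monotone. So germs cannot be replaced by whole trajectories in Theorem~\ref{thm:main}.
\end{example}

The remaining examples have no inputs.

\begin{example}[The denominator]\label{ex:denominator}
Over $\CC$, the system
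\[
  x_1'=x_1(x_1-1),\qquad x_2'=\frac1{x_1(x_1-1)},\qquad y=x_1
\]
has order one and has neither of the outputs $0$ and $1$. A one-dimensional realization of $y'=y(y-1)$ has the form $y=r(z)$, $z'=r(r-1)/(dr/dz)$. The function $r$ takes one of the values $0,1$ at a finite point, and both right-hand sides are regular there. So $\widetilde Q$ cannot always be the least common denominator.
\end{example}

\begin{example}[The ground field]
Over $\mathbb Q$, the outputs of $\bx'=0$, $y=x_1^2+x_2^2+x_3^2+x_4^2$ are exactly the nonnegative rational constants, and $h=1$. A function $r\in\mathbb Q(z)$ of degree one takes all but finitely many rational values. One of higher degree omits infinitely many positive integers, by Hilbert's irreducibility theorem. So Theorem~\ref{thm:main} fails over $\mathbb Q$.
\end{example}

\begin{example}[A real equation of order two]
Let $P=(y'')^2+(y')^2-y^3+y$ over $\RR$. The formulas
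\[
  y=1+x_1^2,\qquad y'+iy''=x_1(x_1+i)(x_1+i\sqrt2)\,\frac{x_2+i}{x_2-i}
\]
define a dominant real parametrization of the surface $P=0$. The linear system of~\cite[Lemma~3.1]{PP} turns it into a real realization.

Every real solution has $y(0)\in[-1,0]\cup[1,\infty)$, and nonsingular solutions occur in both intervals. In a real realization, restrict the output function to the line through two admissible initial states. It extends to a continuous map from that line to $\mathbb P^1(\RR)$, where the two intervals have disjoint closures. Hence the realization reaches only one of them. So the hypothesis on the observation field in Theorem~\ref{thm:all} cannot be dropped over $\RR$, even for $h=2$.
\end{example}

\end{document}
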